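\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{indentfirst}
\usepackage{hyperref}

\title{Sharp Bounds for Local Search in\\ Tensor Network Contraction Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study local search for the contraction order of a tensor network in which every index belongs to at most two tensors. An $r$-move cuts a contraction tree into at most $r$ subtrees and reconnects them; $4$-moves are the usual rotations. A tree is trapped if no series of moves lowers its cost without raising it on the way. How far from optimal can a trapped tree be? If the cost is the time power, the logarithm of the most expensive step, then the ratio is unbounded for every $r$. If the cost is the space power, the logarithm of the largest tensor size, then the worst-case ratio is unbounded for $r=4$, at most $3$ for $r\ge5$, and exactly $3/2$ for every $r\ge28$. Moreover, for $r\ge5$, a tree that is trapped for space has time power at most $3/2+O(1/r)$ times the optimum, and this $3/2$ is also best possible. These results bound where the search can get stuck. They do not bound the time needed to find the moves.
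\end{abstract}

\section{Introduction}

The cost of evaluating a tensor network depends on the sequence of pairwise contractions, and choosing this sequence is a central task in the simulation of quantum circuits \cite{markov}. Two standard measures of a sequence are its time power $P_T$ and its space power $P_S$. They are the logarithms of the cost of its most expensive step and of the size of its largest tensor. Their optimal values are the vertex congestion and the carving width of the network \cite{bienstock,seymour,ogorman}.

Xu, Zhang, Liang, Deng, Xie and Li \cite{xu} proved that minimizing the time power is NP-hard. Their reduction rests on a description of the optimal sequences of a complete graph \cite[Theorem 8]{xu}, which they obtain by an exchange argument: four groups of tensors are recombined so that a most expensive step disappears and no new one appears. Practical optimizers apply such exchanges to arbitrary networks. They rotate the contraction tree \cite{kalachev} or re-optimize a small part of it \cite{huang}; see \cite{nested} for recent work on local optimization.

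This suggests a question. How much of the exchange argument survives on a general network? That is, if we may recombine at most $r$ groups at a time and may never make the sequence worse, how close to the optimum can we always get?

In this work we answer the question for both measures. Call a sequence \emph{trapped} if no series of such moves improves it, where moves that leave the measure unchanged are allowed. The table gives the supremum, over all networks, of the ratio between the value of a trapped sequence and the optimal value.

\begin{center}
\begin{tabular}{l|ccc}
measure that may not increase & $r=4$ & $5\le r\le27$ & $r\ge28$\\ \hline
time power & $\infty$ & $\infty$ & $\infty$\\
space power & $\infty$ & between $3/2$ and $3$ & exactly $3/2$
\end{tabular}
\end{center}

The lower bound $3/2$ holds even if a move on $n$ tensors may use $n-1$ groups. So, in the worst case, moves of constant size are as good as moves that rebuild almost the whole sequence. We also prove that for $r\ge5$ a sequence trapped for space has \emph{time} power at most $3/2+O(1/r)$ times the optimum. Even an exactly space-optimal sequence guarantees no constant below $3/2$. Hence a search guided by space has a guarantee on time, while a search guided by time has none.

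The closest earlier work is that of Fomin and Korhonen \cite{fomin}, which follows Korhonen's algorithm for treewidth \cite{korhonen}. For any connectivity function, they improve a branch decomposition whose width is more than twice the optimum. Their operation splits the whole tree into up to three copies, so it is not a move of bounded size. We borrow from this work the idea of splitting a tree along minimal cuts, together with its tie-breaking rule, which has roots in \cite{bellenbaum}. To reach $3/2$ by local moves, we relax an entire optimal tree at once and then solve a small load-balancing problem at its nodes. Other related work lets the width grow along the way: Arrighi et al.\ \cite{arrighi} connect two linear orders of cutwidth $k$ through orders of cutwidth at most $2k$, and de Colnet and Szeider \cite[Proposition 6.3]{colnet} bound the growth of factor rank along a series of tree rotations and swaps. We know of no earlier approximation guarantee for moves of bounded size that never increase the width.

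\section{Definitions and Terminologies}

\textbf{Tensor Network}: a graph on a set $V$ of $n\ge3$ tensors. Each edge has a nonnegative real weight, the logarithm of its dimension. For $X\subseteq V$, let $f(X)$ be the total weight of the edges with exactly one end in $X$. This is the quantity $WD$ of \cite{xu}. It is symmetric and submodular:
\begin{equation}\label{submod}
f(X)=f(V\setminus X),\qquad f(X\cap Y)+f(X\cup Y)\le f(X)+f(Y).
\end{equation}

\textbf{Contraction Tree}: a tree $T$ whose leaves are the elements of $V$ and whose other nodes have degree three. We say \emph{node} for trees and \emph{vertex} for networks. Deleting an edge of $T$ leaves two components, its \emph{sides}. Their leaf sets $X$ and $V\setminus X$ are \emph{groups} of $T$, and together they form a \emph{split} of weight $f(X)$. An internal node divides $V$ into three groups $(A,B,C)$, which we call a \emph{step}. The \emph{linear tree} of an ordering of $V$ is the tree in which every proper nonempty prefix is a group.

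\textbf{Time Power} and \textbf{Space Power}: the time power of a step $(A,B,C)$ is the total weight of the edges between different parts, which equals $\frac12(f(A)+f(B)+f(C))$. We write $P_T(T)$ for the largest time power of a step and $P_S(T)$ for the largest weight of a split. Their minima over all trees are $P_T^*$ and $P_S^*$. The definitions give the well-known inequalities \cite{bienstock}
\begin{equation}\label{compare}
P_S(T)\le P_T(T)\le\tfrac32P_S(T).
\end{equation}

\textbf{Note}: Free indices are handled as in \cite[Theorem 5]{xu}, by attaching them to one extra vertex. Trees rooted at that vertex correspond to contraction sequences, up to the order of independent steps, and both powers are preserved. Without free indices the position of the root affects neither power. We therefore work with unrooted trees throughout. All our examples have rational weights, so scaling turns them into networks with integer dimensions.

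\textbf{$r$-Move}: partition $V$ into at most $r$ groups of $T$, keep the rooted subtree on each group, and reconnect these subtrees into a contraction tree in any way. Here $r\ge4$. An $r$-move removes at most $r-3$ splits. In a contraction sequence, it reorders a subexpression with at most $r-1$ operands. A $4$-move is a \emph{rotation}, $(AB)C\to(AC)B$.

\textbf{Descent} and \textbf{Trapped Tree}: a \emph{space descent} is a series of $r$-moves, none of which increases $P_S$. A tree is \emph{space-trapped} for $r$-moves if no space descent from it lowers $P_S$. \emph{Time descents} and \emph{time-trapped} trees are defined in the same way with $P_T$.

For example, consider a random search that picks an $r$-move uniformly and accepts it unless $P_S$ increases. With probability one it reaches a space-trapped tree, and it then visits only such trees.

\textbf{Improvement}: let $k=P_S(T)$. An improvement of $T$ is a space descent to a tree whose splits of weight $k$ form a proper subset of those of $T$.

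The remaining definitions compare $T$ with a second contraction tree $R$, which will be an optimal one. Fix a partition of $V$ into groups of $T$, called \emph{pieces}.

\textbf{Placement} and \textbf{Load}: a placement is any map $\varphi$ from $V$ to the nodes of $R$. It gives each edge $xy$ of the network a walk in $R$, its \emph{route}. If $x$ and $y$ are in the same piece, the route is the path from $\varphi(x)$ to $\varphi(y)$. Otherwise it consists of three paths: from $\varphi(x)$ to the leaf $x$, from there to the leaf $y$, and from there to $\varphi(y)$. The load $\ell(e)$ of an edge $e$ of $R$ is the total weight of the routes that traverse it, counted with multiplicity. A \emph{placed side} is a set $X=\varphi^{-1}(H)$, where $H$ is a side of an edge $e$ of $R$. It satisfies $f(X)\le\ell(e)$.

\textbf{Block}: for a set $F$ of edges of $R$, the blocks are the components of $R-F$. The edges of $F$ that touch a block are its \emph{exits}. For a subtree $B$ of $R$, let $\mu(B)$ be the total weight of the network edges $xy$ such that $x$ and $y$ are in different pieces and both leaves $x,y$ lie in $B$. This does not depend on the placement.

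\section{Proof of Local Improvement}

In this section we show how to remove a heaviest split. We first sort the pieces around it by small moves, and then reconnect the sorted parts by one larger move. Complete proofs are in the appendix.

If $P$ is a group of $T$ and $Z\subseteq P$, let $T|Z$ be the rooted binary tree that the subtree on $P$ induces on $Z$. To \emph{join} two rooted trees is to give them a common parent; an empty tree is ignored.

\medskip
\textbf{Theorem 1}: Let $P$ be a group of $T$ and let $X\subseteq V$. At most $|P|$ $5$-moves replace the subtree on $P$ by the join of $T|(P\cap X)$ and $T|(P\setminus X)$, leaving the rest unchanged. Every split created on the way has a side $W\cap X$ or $W\setminus X$, where $W\subseteq P$ is a group of $T$.
\medskip

We call this \emph{sorting $P$ along $X$}. It can increase the space power, even when $X$ is a group of an optimal tree. The next theorem adjusts all the groups of $R$ simultaneously so that this cannot happen.

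\medskip
\textbf{Theorem 2}: For any $T$, any pieces and any $R$, there is a placement with the following properties.
\begin{enumerate}[(i)]
\item The load of every edge of $R$ is at most the weight of its split in $R$. Among placements with this property, the sum of the loads is minimal.
\item If $W$ is a subset of a piece and $X$ is a placed side, then $f(W\cap X)\le f(W)$.
\item The inequality in (ii) is strict if $W$ is a group of $T$ and $\emptyset\ne W\cap X\ne W$.
\end{enumerate}

The price of this adjustment is that vertices may now sit at internal nodes of $R$, so the placement is not a contraction tree. We can turn it back into one if $R$ is cut into suitable blocks.

\medskip
\textbf{Theorem 3}: Suppose that $s=P_S(R)<k=P_S(T)$. Choose an edge of $T$ whose split has weight $k$; both of its ends are internal nodes. Take as pieces the four groups that hang from these two nodes. Let $F$ be a nonempty set of edges of $R$ such that every block $B$ is of one of the following types:
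\begin{enumerate}[(a)]
\item $B$ is a single internal node, whose step in $R$ has time power less than $k$;
\item $B$ has at most two exits and $s+\mu(B)<k$;
\item $B$ has one exit and $s+\mu(B)<\frac32k$.
\end{enumerate}
Then $T$ has an improvement consisting of at most $n|F|$ $5$-moves followed by one $4(|F|+1)$-move.

\section{Why Space is a Better Guide than Time}

When $s<\frac23k$, seven blocks always suffice in Theorem 3. This gives part (ii) of our main theorem.

\medskip
\textbf{Theorem 4}: In any network, let $T$ be space-trapped for $r$-moves.
\begin{enumerate}[(i)]
\item If $r\ge5$, then $P_S(T)\le3P_S^*$.
\item If $r\ge28$, then $P_S(T)\le\frac32P_S^*$.
\item If $r\ge48h$ for an integer $h\ge2$, then $P_S(T)\le\frac{h}{h-1}P_T^*$, and hence $P_T(T)\le\frac32\cdot\frac{h}{h-1}P_T^*$.
\end{enumerate}

\textbf{Corollary 1}: Suppose that the weights are integers, as we may assume when all indices have the same dimension. From any tree $T$, each bound of Theorem 4 is reached, for the stated $r$, by a space descent of $O(rn^2P_S(T))$ moves.
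\medskip

No such guarantee holds for time descents, however large the moves are.

\medskip
\textbf{Theorem 5}: For all $r\ge4$ and $m\ge2$ there is a network on $2m+r+5$ vertices, with maximum degree four and weights in $\{2,3,5\}$, such that $P_T^*\le20$ and some tree of time power $5m+10$ is time-trapped for $r$-moves.
\medskip

One can still leave a time trap by accepting a temporary increase. The next theorem is the analogue for time power of the bounds in \cite{arrighi,colnet}. With $R$ optimal, it shows that an increase of $P_T^*$ is always enough.

\medskip
\textbf{Theorem 6}: Any tree $T$ can be turned into any tree $R$ by at most $3n^2$ rotations, through trees of time power at most $P_T(T)+P_T(R)$.

\section{Proof of Sharpness}

We now show that the move size $5$ and both factors $3/2$ in Theorem 4 are best possible. First, rotations give no constant factor.

\medskip
\textbf{Theorem 7}: For every $n=3m\ge9$ there is a network on $n$ vertices with a tree $T$ that is space-trapped for rotations and has $P_S(T)\ge\frac{2n}{9}P_S^*$.
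\medskip

Second, no move size below $n$ improves the factor $3/2$ for space. The example is a long triangular prism, with light extra edges that force one particular sweep along it.

\medskip
\textbf{Theorem 8}: For every $n=3m\ge6$ there is a network on $n$ vertices, with maximum degree four, and a tree $T$ with $P_S(T)\ge(\frac32-\frac1n)P_S^*$, such that every $(n-1)$-move that changes $T$ increases $P_S$.
\medskip

Third, the factor $3/2$ for time is lost even by space-optimal trees, which are space-trapped for every $r$.

\medskip
\textbf{Theorem 9}: For every $\varepsilon>0$ there is a network with $P_T^*>0$ in which every space-optimal tree has time power at least $(\frac32-\varepsilon)P_T^*$.

\section{Conclusion and Open Problems}

We have determined how far local exchanges can go on a general network. Guided by time power, they can be trapped arbitrarily far from the optimum. Guided by space power, they can always reach a constant factor once five groups may be exchanged, and the sharp factor $3/2$ once $28$ groups may be exchanged. As the moves grow, their guarantee on time approaches that of an exactly space-optimal sequence.

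Several problems remain. We do not know the exact ratios for $5\le r\le27$, and we do not claim that $28$ is the least size that gives $3/2$. Our descents are constructed from an optimal tree and use moves that leave $P_S$ unchanged, so they do not give a polynomial-time approximation algorithm. It would be useful to know on which networks a random search finds them quickly. Finally, our proof uses the fact that an edge has two ends. It is open whether $3/2$ is also the answer for networks with hyperedges, or for general connectivity functions.

\newpage
\section*{Appendix}

\textbf{I Proof of Theorem 1}:

\textit{Proof}: We process the groups $W\subseteq P$ of $T$ from the leaves upward. Just after $W$ is processed, its subtree will be the join of $T|(W\cap X)$ and $T|(W\setminus X)$. This already holds for a leaf. Suppose that the children $W_1,W_2$ of $W$ have been processed. The nonempty sets among
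\begin{equation}\label{five}
W_1\cap X,\quad W_1\setminus X,\quad W_2\cap X,\quad W_2\setminus X,\quad V\setminus W
\end{equation}
are then groups of the current tree. One $5$-move joins the first with the third, the second with the fourth, and the two results with each other. The only splits it can create are those of $W\cap X$ and $W\setminus X$. $\blacksquare$

\bigskip
\textbf{II Proof of Theorem 2}:

\textit{Proof}: Replace each edge $xy$ between different pieces by a path $x,x',y',y$ of three edges of the same weight. Pin the new vertex $x'$ to the leaf $x$ of $R$, and $y'$ to the leaf $y$. In this proof $f$ is the cut function of the enlarged graph; its values on subsets of a piece are unchanged. We include the pinned vertices in the placed sides. Then $\ell(e)=f(X)$ for each placed side $X$ of $e$.

The placement $\varphi(x)=x$ meets the load bounds in (i) with equality. Among the placements that meet these bounds, choose one with the least sum of loads. Subject to that, minimize the number of pairs $(W,e)$ in which $W$ is a group of $T$ inside a piece and $e$ \emph{divides} $W$, meaning that $W$ meets both placed sides of $e$. Property (i) holds by this choice.

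We use the following operation. Let $X$ be a placed side of $e$, let $u$ be the end of $e$ on that side, and let $Z$ be a subset of a piece. To \emph{pull} $Z$ is to move all of $Z\setminus X$ to $u$. The edges of $R$ within the side of $e$ containing $u$ keep their placed sides. For every other edge, including $e$, the placed side $X'$ facing $u$ contains $X$ and becomes $X'\cup Z$. By \eqref{submod}, its new load satisfies
\begin{equation}\label{pull}
f(X'\cup Z)\le f(X')+f(Z)-f(X'\cap Z).
\end{equation}

Suppose that (ii) fails for $W$ and $X$. Choose $Z$ with $W\cap X\subseteq Z\subseteq W$ so as to minimize $f(Z)$. Then $f(Z)\le f(W)<f(W\cap X)$. Each set $X'\cap Z$ also lies between $W\cap X$ and $W$, so by \eqref{pull} pulling $Z$ increases no load. It strictly lowers the load of $e$, because $X\cap Z=W\cap X$. This contradicts the choice of the placement.

Suppose that (iii) fails. Then $e$ divides a group $W$ and $f(W\cap X)=f(W)$. Applying (ii) to $X'\cap W$ gives $f(X'\cap W)\ge f(W\cap X)=f(W)$. Hence pulling $W$ increases no load, and afterwards $e$ does not divide $W$.

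It remains to check that no new divided pair appears. Any group $W'$ inside a piece is disjoint from $W$, contained in $W$, or contains $W$. In the first case it is not moved. In the second it lies inside every changed side $X'\cup W$. In the third it already met $X'$, since $W\cap X\ne\emptyset$; so if it has a vertex outside $X'\cup W$, it was already divided. The number of divided pairs has therefore decreased, a contradiction. $\blacksquare$

\bigskip
\textbf{III Proof of Theorem 3}:

\textit{Proof}: Every single vertex $v$ is a group of $R$, so $f(\{v\})\le s<k$. Thus the chosen edge of $T$ joins two internal nodes. Take the placement $\varphi$ of Theorem 2; all loads are at most $s$. A \emph{cell} of a block $B$ is a nonempty set $P\cap\varphi^{-1}(B)$, where $P$ is a piece. There are at most $4(|F|+1)$ cells.

\smallskip
\emph{Step 1: sorting.} Take the edges of $F$ in turn. For each one, sort every current part along one of its placed sides, starting with the four pieces as the parts. By Theorem 1 this takes at most $n|F|$ $5$-moves. At the end every cell $Q$ is a group, with subtree $T|Q$.

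Each split created has a side obtained by intersecting a group $W$ of $T$, inside a piece, with some placed sides. By Theorem 2(ii) its weight is at most $f(W)\le k$. The chosen split is still present, so $P_S$ stays equal to $k$.

If $\emptyset\ne W\cap Q\ne W$, then one of the placed sides that define $Q$ meets $W$ in a proper nonempty subset. Applying Theorem 2(iii) to this side and (ii) to the others gives $f(W\cap Q)<k$. So every group of weight $k$ inside a cell, including the cell itself, is a group of $T$ inside a piece. None of these groups gives the chosen split.

It is now enough to reconnect the cells so that every split between them, except possibly those that cut off a single cell, has weight less than $k$.

\smallskip
\emph{Step 2: the shape of the new tree.} Contract each block of $R$ to a node. This gives a tree with edge set $F$ and maximum degree at most three. For a block of type (c), we replace its node by a rooted binary tree on its cells, if it has any. For a block $B$ of type (a) or (b), we assign each cell to an exit $e$, and hang it from its own new node subdividing the half of $e$ next to $B$. Finally, we delete branches that contain no cell and suppress nodes of degree two.

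The split in the middle of an edge $e\in F$ has weight at most $\ell(e)<k$. The other splits along the half of $e$ next to $B$ have a side $X\cup\bigcup\mathcal Q$. Here $X$ is the placed side of $e$ away from $B$, and $\mathcal Q$ is a set of cells of $B$ assigned to $e$.

For a cell $Q$ of $B$, let $\alpha_e(Q)$ be the total weight of the edges $xy$, with $x\in Q$ and $y\notin Q$, whose route from $\varphi(x)$ first leaves $B$ through $e$. Put
$$\alpha(Q)=\sum_{e}\alpha_e(Q)\le f(Q)\le k,\qquad p_e(Q)=\alpha(Q)-2\alpha_e(Q),$$
where the sum is over the exits of $B$. We claim that
\begin{equation}\label{attach}
f\Big(X\cup\bigcup\mathcal Q\Big)\le\ell(e)+\sum_{Q\in\mathcal Q}p_e(Q)+\mu(B).
\end{equation}

We check this for each network edge separately. Suppose first that its route stays in $B$. Then it contributes nothing to the first two terms on the right. If it contributes on the left, its ends are in different cells of $B$, hence in different pieces. Its route then visits both of its leaves, so it is counted in $\mu(B)$.

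Suppose next that the route visits a node outside $B$. Color each position of the walk $1$ if it is beyond $e$, as seen from $B$, and $0$ otherwise. The number of color changes equals the number of traversals of $e$. For each end of the edge that lies in $\bigcup\mathcal Q$, recolor with $1$ the maximal stretch inside $B$ at that end of the walk. This removes one change if the stretch leaves $B$ through $e$, and adds one otherwise. So the final number of changes is the coefficient of the edge in $\ell(e)+\sum_{Q\in\mathcal Q}p_e(Q)$. The colors at the two ends now indicate membership in $X\cup\bigcup\mathcal Q$. Hence there is at least one change if the edge contributes on the left. This proves \eqref{attach}.

\smallskip
\emph{Step 3: blocks of type (b).} With at most two exits, every cell has an exit $e$ with $p_e(Q)\le0$. Assign it there. Then \eqref{attach} is at most $s+\mu(B)<k$.

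\smallskip
\emph{Step 4: blocks of type (c).} An edge that leaves a cell of $B$ either has a route through the exit of $B$ or is counted in $\mu(B)$. These edges therefore have total weight at most $s+\mu(B)<\frac32k$. If $A_1,A_2,A_3$ are disjoint unions of cells of $B$, then
$$f(A_1\cup A_2)+f(A_1\cup A_3)+f(A_2\cup A_3)$$
counts only such edges, and each at most twice. So one of the three terms is less than $k$. Start with the cells and keep joining such a pair while at least three parts remain. The last join gives the union of all cells of $B$, which has weight at most $s$.

\smallskip
\emph{Step 5: blocks of type (a).} Let $B=\{u\}$, and index its three exits by $1,2,3$. We have $\mu(B)=0$, and Theorem 2(i) gives $\ell_1+\ell_2+\ell_3<2k$. Put $c_i=k-\ell_i>0$. We need three facts about the cells $Q$ of $B$:
\begin{equation}\label{facts}
p_i(Q)\ge0,\qquad \sum_Qp_i(Q)<2c_i,\qquad \sum_{i=1}^3p_i(Q)<\sum_{i=1}^3c_i .
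\end{equation}

For the first, move $Q$ from $u$ to the other end of exit $i$. This changes $\ell_i$ by exactly $p_i(Q)$ and changes no other load. So $p_i(Q)\ge0$ by the minimality in Theorem 2(i).

For the second, observe that a route can turn back only at a leaf. Thus a visit to $u$ in the interior of a route uses two different exits, and makes a nonnegative contribution to $\ell_1+\ell_2+\ell_3-2\ell_i$. The ends of routes at $u$ contribute exactly $\sum_Qp_i(Q)$. Hence
$$\sum_Qp_i(Q)\le\ell_1+\ell_2+\ell_3-2\ell_i<2c_i.$$

For the third, $\sum_ip_i(Q)=\alpha(Q)\le k<c_1+c_2+c_3$.

By \eqref{attach} and the first fact, it suffices to assign the cells so that the total of $p_i$ over the cells at exit $i$ is less than $c_i$, for each $i$. If all cells fit at exit $1$, or all fit at exit $2$, we are done.

Otherwise, list the cells as $Q_1,\ldots,Q_t$. By \eqref{facts}, at most one has $p_3(Q)\ge c_3$; if there is one, list it first. Let $j$ be the least index such that
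$$\sum_{a\le j}p_1(Q_a)\ge c_1\quad\text{and}\quad\sum_{a\le j}p_2(Q_a)\ge c_2 .$$
Then $p_3(Q_j)<c_3$. For $j>1$ this follows from the ordering, and for $j=1$ from the third fact. Assign $Q_j$ to exit $3$. By the minimality of $j$, the cells before $Q_j$ fit together at one of the exits $1$ and $2$; assign them there. Assign the cells after $Q_j$ to the other one, say $i$. Their total is less than $2c_i-c_i=c_i$.

All blocks have now been treated, and one $4(|F|+1)$-move produces the new tree. $\blacksquare$

\bigskip
\textbf{IV Proof of Theorem 4 and Corollary 1}:

\textit{Proof}: We show that every tree $T$ that violates one of the bounds on $k=P_S(T)$ has an improvement with $O(rn)$ $r$-moves. Fewer than $n$ consecutive improvements remove all splits of weight $k$, so $T$ is not trapped. With integer weights, $P_S$ can drop at most $P_S(T)$ times, which gives Corollary 1.

\smallskip
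(i) Let $R$ be space-optimal and suppose that $s=P_S(R)<k/3$. Take a group $Y$ of $T$ with $f(Y)=k$, and use the two pieces $Y$ and $V\setminus Y$. Give each leaf $x\in Y$ of $R$ a mass equal to the weight of the edges from $x$ to $V\setminus Y$, and give the other leaves mass zero. The total mass is $k$, and each leaf has mass at most $s<k/3$. Hence some internal node has three branches of mass at most $k/2$ each. The edge $e$ leading to its heaviest branch has mass at least $k/3$ on both sides.

Take the placement of Theorem 2. For every edge $xy$ with $x\in Y$ and $y\notin Y$, the route visits $\varphi(x)$, the leaf $x$ and $\varphi(y)$. If either piece were placed entirely on one side of $e$, the mass on the other side would force $\ell(e)\ge k/3>s$. So a placed side $X$ of $e$ divides both pieces.

Sort both pieces along $X$. Then rotate the four resulting parts, replacing the split of $Y$ by that of $X$. All new splits have weight less than $k$, by Theorem 2(iii) and $f(X)\le s$. This is an improvement with at most $n+1$ $5$-moves.

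\smallskip
In the other two parts we use the four pieces of Theorem 3. Each has weight at most $k$, so $k\le\mu(R)\le2k$. The values of $\mu$ on disjoint subtrees sum to at most $\mu(R)$, and $\mu$ vanishes on a single node.

\smallskip
(ii) Let $R$ be space-optimal and suppose that $s=P_S(R)<\frac23k$. By \eqref{compare}, every internal node of $R$ qualifies as a block of type (a). Call a side $H$ of an edge of $R$ \emph{heavy} if $\mu(H)>\frac56k$. A side that is not heavy, and in particular a single leaf, qualifies as a block of type (c).

If some node has no heavy branch, let $F$ consist of the edges at that node. There are at most four blocks, each of type (a) or (c).

Otherwise, let each node point along an edge toward a heavy branch. A tree has more nodes than edges, so some edge is chosen from both ends, and both of its sides are heavy. Inside these two sides choose inclusion-minimal heavy sides $H_1$ and $H_2$. Neither is a single leaf. So $H_i$ consists of an internal node $u_i$ and two branches that are not heavy. Let $F$ consist of the at most six edges at $u_1$ and $u_2$. The blocks are $u_1$, $u_2$, the four branches, and the remainder $M=R-H_1-H_2$ if it is nonempty. The block $M$ has two exits, and
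$$\mu(M)<2k-2\cdot\tfrac56k=\tfrac13k .$$
It is therefore of type (b). In both cases Theorem 3 applies with $4(|F|+1)\le28$.

\smallskip
(iii) Let $R$ be time-optimal and suppose that $P_T(R)<(1-\frac1h)k$. Then every internal node qualifies as type (a), and $s=P_S(R)<k-k/h$.

Root $R$ at a leaf. While the remaining tree has $\mu>k/h$, choose a lowest node whose remaining subtree has $\mu>k/h$, mark it, and delete that subtree. The deleted subtrees are disjoint, so we mark at least one and fewer than $2h$ nodes. Every component of unmarked nodes of $R$ has $\mu\le k/h$.

Now also mark the nodes that have degree three in the smallest subtree of $R$ containing the marked nodes. Fewer than $4h$ nodes are marked in total, and every component of unmarked nodes has at most two marked neighbors. Let $F$ consist of the edges at marked nodes, so $|F|<12h$. Marked internal nodes are blocks of type (a), and all other blocks are of type (b). Theorem 3 applies with $4(|F|+1)\le48h$. The bound on $P_T(T)$ follows from \eqref{compare}. $\blacksquare$

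\bigskip
\textbf{V Proof of Theorem 5}:

\textit{Proof}: Put $N=r+5$. Take a ladder with rails $a_1,\ldots,a_m$ and $b_1,\ldots,b_m$ and rungs $a_jb_j$, with all edges of weight $5$. Take further vertices $x_1,\ldots,x_N$ with all edges $x_ix_{i+1}$ and $x_ix_{i+2}$. These have weight $2$, except that $x_1x_2$ and $x_{N-1}x_N$ have weight $3$. Add the edges $a_mx_1$ and $b_mx_N$, of weight $5$.

In a linear tree, the step at a vertex $v$ counts the edges that touch $v$ or pass over $v$ in the ordering. For the ordering $a_1,b_1,\ldots,a_m,b_m,x_1,\ldots,x_N$, this is at most $20$ on the ladder and at most $15$ afterwards. So $P_T^*\le20$.

Let $T$ be the linear tree of $a_1,\ldots,a_m,x_1,\ldots,x_N,b_m,\ldots,b_1$. The steps at $a_m$, at $x_1$ and at $x_3,\ldots,x_{N-2}$ have time power $5m+10$. The step at $x_2$ has $5m+9$, and the steps at $a_j$ with $j<m$ have at most $5m+5$. The remaining steps are symmetric to these. Thus $P_T(T)=5m+10$.

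Put $Y_i=\{a_1,\ldots,a_m,x_1,\ldots,x_i\}$, so that $f(Y_i)=5m+6$ for $2\le i\le N-2$. Suppose that a tree $T'$ with $P_T(T')\le5m+10$ has the group $Y_i$, where $4\le i\le N-4$. The step that forms $Y_i$ has time power $f(Y_i)$ plus the weight between its two children. So the edges between the children have total weight at most $4$. No edge of weight $5$ is among them, and hence they form a nonempty cut with at most two edges in the graph on $x_1,\ldots,x_i$.

That graph is a strip of triangles, and a cut meets each triangle in zero or two edges. Hence our cut consists of two edges of one triangle, and neither edge belongs to another triangle. The only such cuts separate $x_1$ or $x_i$ from the rest of the strip. The first has weight $5$. So the children of $Y_i$ are $Y_{i-1}$ and $\{x_i\}$. The symmetric argument for $V\setminus Y_i$ shows that $Y_{i+1}$ is also a group of $T'$.

Consequently, if $T'$ has one of the $r-2$ groups $Y_4,\ldots,Y_{N-4}$, then it has all of them, and it has a step of time power $5m+10$. An $r$-move removes at most $r-3$ splits. By induction, every tree on a time descent from $T$ has these groups and has time power $5m+10$. $\blacksquare$

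\bigskip
\textbf{VI Proof of Theorem 6}:

\textit{Proof}: Root both trees at the same leaf $v$. Process the groups $Z$ of $R$ from the top down, starting with $V\setminus\{v\}$. When $Z$ is reached, the current tree has the subtree $T|Z$ on it. If $Z$ has children $Z_1,Z_2$ in $R$, sort $Z$ along $Z_1$. This produces $R$ after at most $n^2$ of the moves in the proof of Theorem 1.

Name the first four groups in \eqref{five} $A_1,B_1,A_2,B_2$. The move can be carried out by at most three rotations,
$$(A_1B_1)(A_2B_2)\to((A_1B_1)A_2)B_2\to((A_1A_2)B_1)B_2\to(A_1A_2)(B_1B_2),$$
where empty groups are omitted. Here the four groups are the sets $W_i\cap Z_j$, where $W_1,W_2$ are the children of a node of $T$. An edge that leaves one of these sets is counted by the step of $T$ that joins $W_1$ and $W_2$, or by the step of $R$ that joins $Z_1$ and $Z_2$. Every step created by the three rotations counts only such edges. Its time power is therefore at most $P_T(T)+P_T(R)$. $\blacksquare$

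\bigskip
\textbf{VII Proof of Theorem 7}:

\textit{Proof}: Arrange the vertices in three rows $W_1,W_2,W_3$ and $m$ columns. Make each column a triangle with edges of weight $1$, and each row a path with edges of weight $1/m$. The linear tree that takes the columns in order shows that $P_S^*\le2+3/m\le3$.

Each row has weight $f(W_i)=2m$, and a proper subset of a row has weight at most $2(m-1)+1$. So every tree with the step $(W_1,W_2,W_3)$ has space power $2m$. Let $T$ be such a tree.

Consider a rotation of any such tree that removes the split of a row, say $W_1$. It creates a group $W_2\cup A$ with $\emptyset\ne A\subsetneq W_1$. This group cuts every triangle and also cuts the path on $W_1$, so its weight exceeds $2m$. Hence every space descent from $T$ by rotations keeps all three rows as groups. Finally, $2m\ge\frac{2n}{9}P_S^*$. $\blacksquare$

\bigskip
\textbf{VIII Proof of Theorem 8}:

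\textit{Proof}: Let $V=\{1,\ldots,n\}$. Join $i$ to $i+3$ with weight $2$, which gives three paths that we call \emph{strands}. Add triangles on $\{1,2,3\}$ and $\{n-2,n-1,n\}$ with edges of weight $1$. Let $f_0$ be the cut function of this prism. Finally, add weight $\delta=1/n^2$ to every pair $\{i,i+1\}$. The maximum degree is four.

A \emph{segment} is the vertex set of a nonempty subpath of a strand. Every segment has $f_0=4$. Contracting each strand along its path and then joining the three strands gives $P_S^*\le4+1/n$.

Let $T$ be the linear tree of $1,\ldots,n$. The prefix $\{1,\ldots,j\}$ has weight $6+\delta$ for $2\le j\le n-2$, and single vertices have smaller weight. Thus $P_S(T)=6+\delta\ge(\frac32-\frac1n)P_S^*$.

We claim that every bipartition of $V$ with weight at most $6+\delta$ has a side that is a prefix or a segment. The values of $f_0$ are even. If $f_0=6$, then only one pair $\{i,i+1\}$ is cut, so one side is a prefix. Suppose that $f_0\le4$. Replace each triangle by a new hub adjacent to its three corners, and put the hub on the side of the majority of them. The new graph consists of three internally disjoint paths between the hubs, and exactly $f_0/2\le2$ of its edges are cut. So the hubs are on the same side and exactly one path is cut, twice. The other side is a segment, which proves the claim.

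Now let $T'$ have $P_S(T')\le6+\delta$, and suppose that it has the group $\{1,\ldots,j\}$ for some $2\le j\le n-3$. Consider the two children of its group $\{j+1,\ldots,n\}$. Neither is a prefix. Neither is the complement of a segment, since $1$ and $2$ lie on different strands. So each is a suffix or a segment. They are not both segments, since together they meet all three strands, and they are not both suffixes. Hence one is a suffix and the other is a segment of the form $\{j+1,\ldots,j'\}$. Consecutive integers lie on different strands, so $j'=j+1$.

Thus $T'$ also has the next prefix as a group. By symmetry, it has the previous prefix whenever $3\le j\le n-2$. It follows that if $T'$ shares with $T$ any split with at least two vertices on each side, then $T'=T$.

A move that changes $T$ uses at least four groups. If it uses at most $n-1$, then one group has at least two vertices, and the split of that group is kept. The resulting tree must therefore have space power greater than $6+\delta$. $\blacksquare$

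\bigskip
\textbf{IX Proof of Theorem 9}:

\textit{Proof}: Let $t\ge3$, and arrange the vertices in $3t$ rows and $t$ columns. Make each row a path with edges of weight $a=(1+1/t)/(3t)$, and each column a complete graph with edges of weight $b=1/(2t^3)$. The linear tree that takes the columns in order gives
$$0<P_T^*\le(3t+1)a+\binom{3t}{2}b=1+O(1/t).$$

A union of $j\le t$ rows has weight $j(3t-j)tb\le1$. A subpath of a row has weight at most $2a+3t^2b<1$. So we may contract each row along its path, collect the rows into three groups of $t$, and join these groups. This shows that $P_S^*\le1$.

Let $X$ contain a fraction $x\in[\frac13,\frac12]$ of the vertices. We claim that $f(X)\ge1$, and that the inequality is strict if $x>\frac13$. Let $\sigma_j$ be the fraction of column $j$ that lies in $X$. Let $\lambda$ and $\nu$ be the least and the greatest $\sigma_j$, and put $d=\nu-\lambda$. Let $A$ be the average of $\sigma_j(1-\sigma_j)$. At least $3td$ rows are cut, so
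$$f(X)\ge(1+1/t)d+\tfrac92A.$$
Averaging the inequalities $(\nu-\sigma_j)(\sigma_j-\lambda)\ge0$ gives
$$A\ge x(1-x)-(\nu-x)(x-\lambda)=x(1-\nu)+\lambda(\nu-x).$$

If $d\le\frac89$, then $A\ge x(1-x)-d^2/4\ge x(1-x)-\frac29d$. Hence $f(X)\ge\frac92x(1-x)$, which gives the claim. If $d>\frac89$, then $x$ and $\nu-x$ are both at least $\frac13$, so $A\ge(1-d)/3$. Hence $f(X)\ge(1+1/t)d+\frac32(1-d)>1$. This proves the claim.

Every contraction tree has a step whose three parts each contain at most half of the vertices. If the tree is space-optimal, then these parts have weight at most $1$. By the claim each contains at most a third of the vertices, hence exactly a third, and so each has weight at least $1$. The step has time power at least $\frac32$. Taking $t$ large completes the proof. $\blacksquare$

\end{document}
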